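# Discrepancy, Coresets, and Domains of Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Karnin and Liberty proved that an analytic function of the dot product has class discrepancy $O(\sqrt d/m)$, and coresets of size $O(\sqrt d/\epsilon)$, when the queries lie in a small enough ball. This paper removes the restriction on the radius and proves a matching converse. For every $p\in[1,2)$ we define a convex body $K_p$ in the complex plane, where $K_1$ is the unit disc. If $f$ is analytic on a neighborhood of $RK_p$, then queries of norm at most $R$ admit coresets of size $O(d^{1-p/2}\epsilon^{-p})$. The power of $d$ is optimal. Conversely, if a continuous $f$ has coresets of size $\mathrm{poly}(d)\,\epsilon^{-p}$, even with negative weights, then $f$ is analytic in the interior of $RK_p$. This identifies the exact threshold radius for every function and every exponent. We derive explicit estimates for logistic regression and the sigmoid loss, and a parallel characterization for functions of the squared distance.

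## 1 Introduction

Many learning objectives have the form $F(q)=\sum_{i=1}^n f(\langle x_i,q\rangle)$, with data $\|x_i\|\le1$ and a model $\|q\|\le R$ in $\mathbb R^d$. A coreset is a small weighted subset of the data that reproduces $F$ within $\epsilon n$ for all models. When $f$ is Lipschitz, a random sample of $O(R^2/\epsilon^2)$ points suffices. We ask how much can be gained by choosing the points carefully.

Karnin and Liberty (2019) answered this for small radii. They balance all tensor powers of the data using Banaszczyk's theorem and then sum the Taylor series of $f$. The resulting coresets have size $O(\sqrt d/\epsilon)$, but the argument ends at the radius of convergence. For the logistic and sigmoid losses, that radius is $\pi$. Beyond it, we know of no published bound that is polynomial in $d$ and improves the sampling exponent $2$.

Related work concentrates on positive definite kernels. Phillips and Tai (2018) applied Banaszczyk's theorem to kernel density estimation. Tai (2022) obtained size $O(1/\epsilon)$ for the Gaussian kernel in fixed dimension, and Bozzai and Rothvoss (2023) improved several bounds by chaining. The exponential of the dot product was studied, in the context of attention, by Liberty, Andoni and Kleiner (2026), Chen et al. (2026) and Cohen (2026). That function is entire, so the obstacle above does not arise.

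We show that the achievable exponent is decided by the region of the complex plane to which $f$ extends. There are convex bodies $K_p$, independent of $f$, that shrink from the unit disc at $p=1$ to the segment $[-1,1]$ at $p=2$. For $1\le p<2$, let $R_p(f)$ be the supremum of the radii $R$ such that $f$ extends analytically to the interior of $RK_p$.

- For $R<R_p(f)$, the class discrepancy is $O(d^{1/p-1/2}m^{-1/p})$, and there are equal-weight coresets of size $O(d^{1-p/2}\epsilon^{-p})$ (Theorem 9).
- For $R>R_p(f)$, no bound $\mathrm{poly}(d,\log(1/\epsilon))\,\epsilon^{-p}$ holds, whatever weights are allowed (Theorem 13).

The theorem of Karnin and Liberty is the case $p=1$ of the first statement. For logistic regression, our results give size $O(d^{1/4}\epsilon^{-3/2})$ at $R=13$, and rule out $\mathrm{poly}(d)\,\epsilon^{-3/2}$ at $R=16$.

The bodies $K_p$ are given by a variational formula. We bound them explicitly from both sides, but do not have a closed form for $1<p<2$. We do not decide the boundary case $R=R_p(f)$, and we make no claim about running time.

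## 2 Class Discrepancy and Critical Domains

Let $B^d$ be the Euclidean unit ball and let $f:[-1,1]\to\mathbb R$ be continuous. Both data and queries lie in $B^d$. Query radius $R$ is recovered by using $t\mapsto f(Rt)$, and labels $\pm1$ are absorbed into the data. "Analytic near $K$" means analytic on an open set containing $K$. Constants $C$ may depend on $f$ and $p$, but not on the dimension, the data or $\epsilon$.

### 2.1 Class Discrepancy and Coreset Complexity

**Definition 1 (Class Discrepancy, Coreset).** The class discrepancy of $f$ in dimension $d$ is
$$D_m=\sup_{x_1,\dots,x_m\in B^d}\ \min_{\sigma\in\{-1,1\}^m}\ \max_{q\in B^d}\Big|\frac1m\sum_i\sigma_if(\langle x_i,q\rangle)\Big|.$$
An $\epsilon$-coreset for $x_1,\dots,x_n$ is a vector $\omega\in\mathbb R^n$ with $|\sum_i(1-\omega_i)f(\langle x_i,q\rangle)|\le\epsilon n$ for all $q\in B^d$. Its size is the number of nonzero weights.

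The standard halving argument connects the two notions.

**Fact 2.** Let $1\le p\le2$. If $D_m\le cm^{-1/p}$ for all $m$, then every data set has an $\epsilon$-coreset of size at most $2(3c/\epsilon)^p$ with equal positive weights.

*Proof.* Repeatedly keep the smaller sign class and double its weights. After $t$ rounds at most $n/2^t$ points remain, so the next round adds error at most $cn(2^t/n)^{1/p}$. The total after $T$ rounds is at most $3cn(2^T/n)^{1/p}$. Take the largest $T\geq0$ with $n/2^T\ge(3c/\epsilon)^p$, or keep all points if there is none. ∎

### 2.2 Critical Domains

A *dot-product matrix* of order $n$ and dimension $d$ is an $n\times n$ matrix $G_{ij}=\langle x_i,q_j\rangle$ with $x_i,q_j\in B^d$. The expressions $g[G]$ and $e^{\zeta G}$ are always **entrywise**. We write $\|A\|_p$ for the Schatten norm, the $\ell_p$ norm of the singular values, and set $|A|_p=\|A\|_p/n$. The all-ones matrix has $|\cdot|_p=1$.

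Schur's inequality for the entrywise product states that
$$\|G\circ W\|_p\le\|W\|_p. \tag{1}$$
It is classical for the operator norm, extends to all $p$ by duality and interpolation, and also holds for rectangular matrices.

**Definition 3 (Critical Domain).** For $1\le p\le2$ and $w\in\mathbb C$, let
$$h_p(w)=\sup_G\sup_{\lambda>0}\frac1\lambda\log|e^{\lambda wG}|_p,\qquad K_p=\{z\in\mathbb C:\operatorname{Re}(wz)\le h_p(w)\text{ for all }w\}.$$
Here $G$ ranges over dot-product matrices of all orders and dimensions. Set $\kappa_p=h_p(\mathrm i)$.

**Fact 4.**

(a) $K_p$ is compact, convex and symmetric about both axes, and $h_p(w)=\max_{z\in K_p}\operatorname{Re}(wz)$. It contains $[-1,1]$ and meets the imaginary axis in $\mathrm i[-\kappa_p,\kappa_p]$.

(b) $K_1$ is the closed unit disc and $K_2=[-1,1]$. For $p<2$, the interior of $K_p$ contains $(-1,1)$.

(c) $h_p(w)$ is a convex function of $1/p$.

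*Proof.* By (1) and the exponential series, $|e^{(\zeta+\zeta')G}|_p\le e^{|\zeta'|}|e^{\zeta G}|_p$. Hence $h_p$ is $1$-Lipschitz with $h_p(0)=0$. It is positively homogeneous by definition. It is also subharmonic, being a continuous supremum of subharmonic functions. For positively homogeneous functions in the plane, subharmonicity and convexity are the same condition, namely $h''+h\ge0$ in the angular variable. So $h_p$ is the support function of $K_p$.

The symmetries follow from conjugation and from $G\mapsto-G$. The matrices $G=(\pm1)$ give $h_p(w)\ge|\operatorname{Re}w|$. Equality holds for $p=2$ because $|A|_2\le\max|A_{ij}|$. The matrix $G=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ gives
$$h_p(w)\ge\frac1{p\lambda}\log\big(|\cosh\lambda w|^p+|\sinh\lambda w|^p\big). \tag{2}$$
Letting $\lambda\to0$ yields $h_1(w)=|w|$. Taking $w=\mathrm i$ and $\lambda=\pi/4$ yields $\kappa_p>0$ for $p<2$. Part (c) is the log-convexity of $\ell_p$ norms. ∎

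**Lemma 5.** Let $g$ be analytic near $K_p$. For all finite families $x_i,y_j$ in a unit ball and all probability vectors $\mu,\nu$,
$$\big\|\big(\sqrt{\mu_i\nu_j}\,g(\langle x_i,y_j\rangle)\big)_{ij}\big\|_p\le C_g.$$

*Proof.* By continuity, assume the weights are rational. Repeating rows and columns then reduces the claim to $|g[G]|_p\le C_g$.

Let $z$ have distance $\eta>0$ from $K_p$, and choose $|w|=1$ with $\operatorname{Re}(wz)=h_p(w)+\eta$. For $t\in[-1,1]$,
$$\frac1{z-t}=w\int_0^\infty e^{-\lambda wz}e^{\lambda wt}\,d\lambda.$$
So the matrix with entries $1/(z-G_{ij})$ has $|\cdot|_p\le1/\eta$. Apply Cauchy's formula on the curve at a small fixed distance $\eta$ from $K_p$. ∎

## 3 Class Discrepancy at Every Radius

We use two known results. As usual, $\|\cdot\|_{\psi_2}$ is the subgaussian norm.

**(T1)** (Bansal, Dadush, Garg and Lovett, 2019.) For vectors $v_i$ of norm at most $1$, there are random signs with $\|\langle\sum_i\sigma_iv_i,u\rangle\|_{\psi_2}\le C\|u\|$ for all $u$.

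**(T2)** (Talagrand's comparison inequality; Vershynin, 2018, Sections 8.5–8.6.) Let $T\subset\mathbb R^N$ be finite, and suppose $\|Z_u-Z_v\|_{\psi_2}\le\|u-v\|$ on $T$. Then
$$\Big\|\max_{u,v}|Z_u-Z_v|\Big\|_{\psi_2}\le C\,\mathbb E\max_{u,v}\langle\mathbf g,u-v\rangle,$$
where $\mathbf g$ is a standard Gaussian vector. For $T\subset B^N$, the right side is $O(\sqrt N)$.

Combining (T1) with chaining follows Bozzai and Rothvoss (2023). We first record the usual dimension-free bound for random signs.

**Fact 6.** Suppose $\|\langle\sigma,u\rangle\|_{\psi_2}\le C\|u\|$ for all $u\in\mathbb R^m$. Let the $x_i$ and a finite set $Q$ lie in a unit ball. Suppose $|\phi|,|\phi'|\le1$ on an interval containing all $\langle x_i,q\rangle$. Then the random seminorm
$$Z_\phi(a)=\max_{q\in Q}\Big|\sum_i\sigma_ia_i\phi(\langle x_i,q\rangle)\Big|$$
satisfies $\|Z_\phi(a)\|_{\psi_2}\le C'\|a\|$.

*Proof.* The bound holds for each fixed $q$. For the increments, index $q$ by the vector $(a_i\langle x_i,q\rangle)_i$ and apply (T2). The Gaussian expectation is at most $2\,\mathbb E\|\sum_i\mathbf g_ia_ix_i\|\le2\|a\|$. ∎

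The next lemma turns a Schatten bound into an enclosing ellipsoid. It is a regularized form of the trace-norm duality for the factorization norm $\gamma_2$ (Lee, Shraibman and Špalek, 2008; Matoušek, Nikolov and Talwar, 2020).

**Lemma 7.** Let $1\le p\le2$ and $\mathcal A\subset\mathbb R^m$. Suppose $\|(\sqrt{\mu_i\nu_j}A_{ij})\|_p\le1$ for every matrix $A$ with columns in $\mathcal A$ and all probability vectors $\mu,\nu$. Put $r=m/d$. Then there is $H\succeq0$ with $H_{ii}\le4$ for all $i$ and
$$a^\top(H+dI)^{-1}a\le4r^{2-2/p}\qquad\text{for all }a\in\mathcal A.$$

*Proof.* We search the compact convex set $\{H\succeq0:\operatorname{tr}H\le2m\}$, so we may assume $\mathcal A$ is finite. The function
$$\sum_i\mu_iH_{ii}+r^{2/p-2}\sum_{a}\nu_a\,a^\top(H+dI)^{-1}a$$
is convex in $H$ and affine in $(\mu,\nu)$. By the minimax theorem, it suffices to make it at most $4$ for each fixed $(\mu,\nu)$.

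Let $A$ list the vectors of $\mathcal A$, and set
$$D=\operatorname{diag}\Big(\frac{\mu_i}2+\frac1{2m}\Big),\quad W=D^{1/2}A\operatorname{diag}(\nu)^{1/2},\quad H=D^{-1/2}(WW^\top)^{p/2}D^{-1/2}.$$
Then $\operatorname{tr}(DH)=\|W\|_p^p\le1$. This gives $\sum_i\mu_iH_{ii}\le2$ and $\operatorname{tr}H\le2m$.

Let $s_j$ be the singular values of $W$. Since $dD\succeq I/(2r)$,
$$\sum_a\nu_a\,a^\top(H+dI)^{-1}a\le\sum_j\frac{s_j^2}{s_j^p+1/(2r)}\le(2r)^{2-2/p}\sum_js_j^p\le2r^{2-2/p}.$$
The middle step uses $x+y\ge x^{2/p-1}y^{2-2/p}$. ∎

To get the optimal power of $d$, we move the non-polynomial part of $f$ to a space of small dimension. Let $\Gamma$ be a standard Gaussian matrix with $k\ge5$ rows, and write $\hat x=\Gamma x/\|\Gamma x\|$. For unit vectors with $\langle x,q\rangle=t\in(-1,1)$, the pair $(u,v)=(\Gamma x,\Gamma q)$ has density
$$(2\pi)^{-k}(1-t^2)^{-k/2}\exp\Big(-\frac{\|u+v\|^2}{4(1+t)}-\frac{\|u-v\|^2}{4(1-t)}\Big). \tag{3}$$
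Thus the law of $\hat t=\langle\hat x,\hat q\rangle$ depends only on $t$ and $k$. We denote its expectation by $\mathbb E_t$.

We pass from the ball to the sphere by adding two coordinates, as in Cohen (2026). For $0<\rho\le1$, the maps
$$x\mapsto\big(\sqrt\rho\,x,\sqrt{1-\rho\|x\|^2},0\big),\qquad q\mapsto\big(\sqrt\rho\,q,0,\sqrt{1-\rho\|q\|^2}\big) \tag{4}$$
produce unit vectors with inner product $\rho\langle x,q\rangle$.

**Lemma 8.**

(a) For unit vectors, $\mathbb E\|\hat x-\hat q\|^2\le C\|x-q\|^2$. For each $j$, $\mathbb E_t|\hat t-t|^j\le C_jk^{-j/2}$.

(b) Let $g$ be analytic near $K_p$ and real on $[-1,1]$. Fix $\rho<1$ and an integer $J\ge2$. There are functions $g_0,\dots,g_{J-1}$ with the same properties as $g$, independent of $k$, such that on $[-\rho,\rho]$,
$$g(t)=\sum_{l<J}t^l\,\mathbb E_tg_l(\hat t)+e_k(t),\qquad |e_k|+|e_k'|\le C_{g,\rho,J}\,k^{-(J-1)/2}.$$

*Proof.* (a) We have $\|\hat x-\hat q\|\le2\|\Gamma(x-q)\|/\|\Gamma x\|$. Apply Cauchy–Schwarz with
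$$\mathbb E\|\Gamma y\|^4=k(k+2)\|y\|^4,\qquad\mathbb E\|\Gamma x\|^{-4}=\frac1{(k-2)(k-4)}.$$
Next, $\hat t-t=\hat t\,(1-\|u\|\|v\|/k)+(\langle u,v\rangle/k-t)$. Therefore
$$|\hat t-t|\le\big|1-\|u\|^2/k\big|+\big|1-\|v\|^2/k\big|+\big|\langle u,v\rangle/k-t\big|.$$
Each expression inside the absolute values is an average of $k$ independent centered variables with bounded moments.

(b) Let $\mathcal R(t,s)=g(t)-\sum_{j<J}g^{(j)}(s)(t-s)^j/j!$. Expanding the sum in powers of $t$ defines the functions $g_l(s)$, and $e_k(t)=\mathbb E_t\mathcal R(t,\hat t)$. Taylor's theorem gives $|\mathcal R|\le C|t-s|^J$ and $|\partial_t\mathcal R|\le C|t-s|^{J-1}$.

Differentiating under the integral gives $e_k'=\mathbb E_t[\partial_t\mathcal R+\mathcal R S]$, where $S$ is the logarithmic derivative of (3) in $t$. This $S$ is a sum of $k$ independent centered variables whose variances are bounded for $|t|\le\rho$. So $\mathbb E_tS^2\le Ck$, and both bounds follow from (a) and Cauchy–Schwarz. ∎

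**Theorem 9.** Let $1\le p<2$ and let $f$ be analytic near $K_p$. Then for all $d$ and $m$,
$$D_m\le C\,d^{1/p-1/2}m^{-1/p}.$$
Consequently, every data set has an equal-weight $\epsilon$-coreset of size $O(d^{1-p/2}\epsilon^{-p})$.

*Proof.* For $p=1$ the Taylor coefficients of $f$ decay geometrically, and this is the result of Karnin and Liberty (2019). Assume $p>1$.

It suffices to treat an arbitrary finite query set $Q$: if every sign vector failed on some query, we could collect those queries. For $m\le d$, independent signs and Fact 6 give $D_m\le C/\sqrt m$, which is enough. So assume $r=m/d\ge1$.

*Parameters.* If $1/p_0=(1-\theta)/p+\theta$, Fact 4 gives $K_{p_0}\subseteq(1-\theta)K_p+\theta K_1$. We can therefore fix $1<p_0<p$ and $\rho<1$ such that $g(z)=f(z/\rho)$ is analytic near $K_{p_0}$. Apply (4) and keep the names $x_i,q$ for the resulting unit vectors in $\mathbb R^{d+2}$. The goal is now to bound $\sum_i\sigma_ig(\langle x_i,q\rangle)$.

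Set
$$\eta=1/p_0-1/p,\qquad k=\lceil5r^{2\eta}\rceil,\qquad M=r^{1-1/p_0}.$$
Then $M\sqrt k\le Cr^{1-1/p}$. Fix a constant $J$ with $(J-1)\eta\ge1/2$. Lemma 8 gives $|e_k|+|e_k'|\le Cr^{-1/2}$.

We use $\Gamma$ only through the expectations of the finitely many bounded variables $g_l(\langle\hat x_i,\hat q\rangle)$ and $\|\hat q-\hat q'\|^2$. By Carathéodory's theorem, we may replace its law by a finitely supported distribution $(P_\Gamma)$ with the same expectations.

*Decomposition.* Fix $\Gamma$ and $l<J$. For $y\in B^k$, let $a(y)=(g_l(\langle\hat x_i,y\rangle))_{i\le m}$. Its derivative in a unit direction $y'$ has entries $g_l'(\langle\hat x_i,y\rangle)\langle\hat x_i,y'\rangle$. Let $\mathcal A$ consist of all these values and derivatives. By Lemma 5, inequality (1) and the triangle inequality, $\mathcal A/C$ satisfies the hypothesis of Lemma 7 with exponent $p_0$.

Take the resulting $H$ and define
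$$\alpha(y)=H^{1/2}(H+dI)^{-1}a(y),\qquad\beta(y)=\sqrt d\,(H+dI)^{-1}a(y).$$
We have $\|\alpha\|^2+\|\beta\|^2=a^\top(H+dI)^{-1}a$, and the same identity holds for the directional derivatives. Hence $\alpha$ and $\beta$ are bounded by $CM$ and are $CM$-Lipschitz on $B^k$. The rows $u_i$ of $H^{1/2}$ have norm at most $2$, and
$$g_l(\langle\hat x_i,y\rangle)=\langle u_i,\alpha(y)\rangle+\sqrt d\,\beta_i(y).$$

Now restore the indices $\Gamma,l$ and put
$$v_i=\bigoplus_{\Gamma,l}\sqrt{P_\Gamma}\;u_i^{\Gamma,l}\otimes x_i^{\otimes l},\qquad\psi(q)=\bigoplus_{\Gamma,l}\sqrt{P_\Gamma}\;\alpha^{\Gamma,l}(\hat q)\otimes q^{\otimes l}.$$
By Lemma 8(b), $\sum_i\sigma_ig(\langle x_i,q\rangle)=E_1(q)+E_2(q)+E_3(q)$, where
$$\begin{aligned}
E_1(q)&=\Big\langle\sum_i\sigma_iv_i,\psi(q)\Big\rangle,\\
E_2(q)&=\sqrt d\sum_{\Gamma,l}P_\Gamma\sum_i\sigma_i\,\beta_i^{\Gamma,l}(\hat q)\,\langle x_i,q\rangle^l,\\
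E_3(q)&=\sum_i\sigma_i\,e_k(\langle x_i,q\rangle).
\end{aligned}$$

*Signs.* We have $\|v_i\|^2\le4J$. Append the $i$th standard basis vector of $\mathbb R^m$ to $v_i$, rescale, and apply (T1). Both $\sum_i\sigma_iv_i$ and $\sigma$ are then $O(1)$-subgaussian.

By Lemma 8(a), $\psi$ is $CM$-Lipschitz on $Q$. It is also bounded by $CM$. So (T2) gives
$$\mathbb E\max_Q|E_1|\le CM\sqrt d.$$

For $E_2$, fix $\Gamma,l$ and let $\phi(t)=t^l/J$. The inner sum has absolute value at most $J\,Z_\phi(\beta(\hat q))$. Since $Z_\phi$ is a seminorm, Fact 6 gives
$$\|Z_\phi(\beta(y))-Z_\phi(\beta(y'))\|_{\psi_2}\le CM\|y-y'\|,\qquad\|Z_\phi(\beta(y))\|_{\psi_2}\le CM.$$
The points $\hat q$ lie in $B^k$. Applying (T2) in $\mathbb R^k$ and summing over $\Gamma,l$ yields
$$\mathbb E\max_Q|E_2|\le CM\sqrt{dk}.$$

Finally, Fact 6 gives $\mathbb E\max_Q|E_3|\le C\sqrt{m/r}=C\sqrt d$. Some choice of signs therefore has error at most $C\sqrt d\,r^{1-1/p}$ on all of $Q$. Dividing by $m$ proves the discrepancy bound, and Fact 2 gives the coresets. ∎

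## 4 Small Coresets Imply Analyticity

The converse uses the growth of exponentials to force analyticity. This idea goes back to the work of Helson, Kahane, Katznelson and Rudin (1959) on functions that operate on Fourier transforms. Here it must recover the precise domain and tolerate polynomial losses in the dimension.

For a dot-product matrix of order $n$ and dimension $d$, let $\operatorname{size}(G)=d+\log n$. Throughout this section, $1\le p<2$.

**Lemma 10.** Suppose that for some constants $C$ and $A\ge0$, every data set in every $B^d$ has, for every $\epsilon\in(0,1]$, an $\epsilon$-coreset of size at most
$$C\,(d+\log(1/\epsilon))^A\,\epsilon^{-p}. \tag{5}$$
Then $|f[G]|_p\le C'\operatorname{size}(G)^{A+1}$ for every $G$.

*Proof.* We use restricted invertibility in the form of Spielman and Srivastava (2012). If $v_1,\dots,v_n\in\mathbb R^j$ satisfy $\sum_iv_iv_i^\top=I$, there is a set $S$ of $\ell=\lfloor j/4\rfloor$ indices such that
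$$\Big\|\sum_{i\in S}c_iv_i\Big\|^2\ge\frac j{4n}\|c\|^2\qquad\text{for all }c\in\mathbb R^S.$$

Scale $f$ so that $|f|\le1$, and let $1\ge s_1\ge s_2\ge\cdots$ be the singular values of $f[G]/n$. Fix $j\ge4$ with $s_j\ge1/n$. Take the $v_i$ to be the rows of the $n\times j$ matrix of top left singular vectors. For $c$ supported on $S$,
$$\max_q\Big|\sum_{i\in S}c_if(\langle x_i,q\rangle)\Big|^2\ge\frac1n\|f[G]^\top c\|^2\ge ns_j^2\Big\|\sum_{i\in S}c_iv_i\Big\|^2\ge\ell s_j^2\|c\|^2.$$

Consider the data set $(x_i)_{i\in S}$. If $\omega$ has at most $\ell/2$ nonzero entries, then $c=1-\omega$ has $\|c\|^2\ge\ell/2$, and the error is at least $\ell s_j/\sqrt2$. So every $(s_j/2)$-coreset has size greater than $\ell/2\ge j/16$. By (5), $s_j^p\le C\operatorname{size}(G)^A/j$.

The remaining indices contribute at most $4$ to $\sum_js_j^p$. Summing the harmonic series completes the proof. ∎

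Fix $B=A+1$. For complex-valued $g$ on $[-1,1]$, define
$$\|g\|_*=\sup_G\frac{|g[G]|_p}{\operatorname{size}(G)^B}.$$
Matrices of order one and inequality (1) give
$$\max_{[-1,1]}|g|\le\|g\|_*\le\sum_j|c_j|\qquad\text{when }g(t)=\sum_jc_jt^j. \tag{6}$$

The next lemma supplies operators that amplify a chosen exponential without increasing this norm.

**Lemma 11.** If $h_p(w)>1$, there are $\lambda>0$ and a finitely supported complex measure $\tau$ on $[-1,1]$ with two properties. First, $|\int e^{\lambda ws}d\tau(s)|\ge2e^\lambda$. Second, for every $b\in(0,1)$, the operator
$$T_bg(t)=\int g\big((1-b)t+bs\big)\,d\tau(s)$$
satisfies $\|T_bg\|_*\le\|g\|_*$.

*Proof.* Choose $G_1,\lambda_1$ with $|e^{\lambda_1wG_1}|_p>e^{\lambda_1}$. Let $G_0$ be indexed by $N$-tuples, with entries $\frac1N\sum_{a\le N}G_1(i_a,j_a)$. Concatenating vectors shows that $G_0$ is a dot-product matrix of size $N\operatorname{size}(G_1)$. For $\lambda=N\lambda_1$, we have $e^{\lambda wG_0}=(e^{\lambda_1wG_1})^{\otimes N}$. So for large $N$,
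$$|e^{\lambda wG_0}|_p\ge2e^\lambda V,\qquad V=(1+\operatorname{size}(G_0))^B.$$

Let $n_0$ be the order of $G_0$, let $p'$ be the conjugate exponent, and use the pairing $\langle U,W\rangle=\sum U_{ij}W_{ij}$. By duality, some $U_0$ with $\|U_0\|_{p'}=1/n_0$ satisfies $\langle U_0,e^{\lambda wG_0}\rangle=|e^{\lambda wG_0}|_p$. The measure
$$\tau=V^{-1}\sum_{i,j}U_0(i,j)\,\delta_{G_0(i,j)}$$
has the first property.

For the second, take $G$ of order $n$ and $U$ with $\|U\|_{p'}=1/n$. The entries $(1-b)G(i,j)+bG_0(i',j')$ form a dot-product matrix $G'$ of order $nn_0$ and size $\operatorname{size}(G)+\operatorname{size}(G_0)$. Hence
$$|\langle U,(T_bg)[G]\rangle|=V^{-1}|\langle U\otimes U_0,g[G']\rangle|\le V^{-1}|g[G']|_p\le\|g\|_*\operatorname{size}(G)^B.$$
Maximizing over $U$ and $G$ proves the claim. ∎

The norm $\|\cdot\|_*$ sees only real arguments. We now show that it controls values throughout the interior of $K_p$. The idea is that a large extremal polynomial must locally resemble an exponential, which Lemma 11 could then amplify. The rescaling is modeled on Wiman–Valiron theory and on Zalcman (1975).

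**Lemma 12.** The polynomials with $\|g\|_*\le1$ are uniformly bounded on every compact subset of the interior of $K_p$.

*Proof.* Choose $\rho,\eta>0$ so that $K'=\rho K_p+\eta K_1$ lies in the interior of $K_p$ and contains the given compact set in its own interior. Let $\gamma$ be the norm on $\mathbb C=\mathbb R^2$ with unit ball $K'$. The boundary of $K'$ is $C^1$, so $\gamma$ is continuously differentiable away from $0$.

Suppose the claim fails. For each positive integer $L$, there is then a degree bound $n_L$ with
$$\max\big\{|g(z)|(1-\gamma(z))^L:\ z\in K',\ \deg g\le n_L,\ \|g\|_*\le1\big\}\ge L.$$
By (6) and finite dimensionality, the maximum is attained at some pair $(g_L,z_L)$. Necessarily $\gamma(z_L)<1$ and $|g_L(z_L)|\ge L$. Put
$$\delta_L=\frac{1-\gamma(z_L)}L,\qquad\xi_L=\frac{z_L}{\delta_L},\qquad u_L(\zeta)=\frac{g_L(z_L+\delta_L\zeta)}{g_L(z_L)}.$$

Let $\Delta_L(\zeta)=\gamma(\xi_L+\zeta)-\gamma(\xi_L)$, so that $|\Delta_L(\zeta)|\le\gamma(\zeta)$. Whenever $\gamma(\zeta)<L$, maximality gives
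$$|u_L(\zeta)|\le\big(1-\Delta_L(\zeta)/L\big)^{-L}. \tag{7}$$
By Montel's theorem, we may pass to a subsequence along which $u_L$ converges locally uniformly to an entire function $u$ with $u(0)=1$. We may also assume $z_L\to z_\infty\in K'$.

For $s\in[-1,1]$, inequality (6) gives
$$|u_L(s-\xi_L)|=\frac{|g_L(\delta_Ls)|}{|g_L(z_L)|}\le\frac1L.$$
If $\xi_L$ had a bounded subsequence, $u$ would vanish on a segment, contradicting $u(0)=1$. Therefore $|\xi_L|\to\infty$.

Pass to a further subsequence with $\xi_L/\gamma(\xi_L)\to z_*\in\partial K'$. Write the differential of $\gamma$ at $z_*$ as $\zeta\mapsto\operatorname{Re}(w\zeta)$. By homogeneity and continuity of the gradient, $\Delta_L(\zeta)\to\operatorname{Re}(w\zeta)$. Now (7) gives $|u(\zeta)|\le|e^{w\zeta}|$, and Liouville's theorem gives
$$u(\zeta)=e^{w\zeta}.$$

We have $\operatorname{Re}(wz)\le\gamma(z)$ for all $z$, with $\operatorname{Re}(wz_*)=1$. Since $z_*$ is interior to $K_p$, it follows that $h_p(w)>1$. Take $\lambda,\tau$ from Lemma 11 and set $b=\lambda\delta_L$, which is less than $1$ for large $L$. Then
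$$\frac{T_bg_L(z_L)}{g_L(z_L)}=\int u_L\big(\lambda(s-z_L)\big)\,d\tau(s)\ \longrightarrow\ e^{-\lambda wz_\infty}\int e^{\lambda ws}\,d\tau(s).$$
The limit has modulus at least $2$, because $\operatorname{Re}(wz_\infty)\le1$. But $T_bg_L$ is a polynomial of degree at most $n_L$ with $\|T_bg_L\|_*\le1$. This contradicts the maximality of $(g_L,z_L)$. ∎

**Theorem 13.** Let $1\le p<2$ and let $f:[-1,1]\to\mathbb R$ be continuous. If coresets of size (5) always exist, with arbitrary real weights, then $f$ extends analytically from $(-1,1)$ to the interior of $K_p$.

*Proof.* Lemma 10 gives $\|f\|_*<\infty$. We approximate $f$ by polynomials while keeping this norm bounded.

Let $f_k(t)=\mathbb E_tf(\hat t)$. For complex $|t|<1$ we have $\operatorname{Re}\frac1{1\pm t}>\frac12$. Integration against (3) therefore extends $f_k$ analytically to the open unit disc.

Fix $\rho<1$ and a dot-product matrix $G$ of dimension $d$. Lift its vectors by (4), project them by $\Gamma$, and normalize, obtaining a random dot-product matrix $\hat G$. Then $f_k[\rho G]=\mathbb Ef[\hat G]$. The projected vectors lie in the range of $\Gamma$, which has dimension at most $d+2$ however large $k$ is. Thus $\operatorname{size}(\hat G)\le3\operatorname{size}(G)$, and
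$$\|f_k(\rho\,\cdot)\|_*\le3^B\|f\|_*.$$

By (6), the Taylor polynomials of $f_k(\rho\,\cdot)$ converge to it in $\|\cdot\|_*$. By Lemma 8(a), $f_k(\rho\,\cdot)\to f$ uniformly on $[-1,1]$ as $k\to\infty$ and $\rho\to1$. So $f$ is a uniform limit of polynomials with $\|\cdot\|_*\le3^B\|f\|_*+1$.

Lemma 12 and Montel's theorem give a subsequence converging locally uniformly in the interior of $K_p$. Its limit is the required extension. ∎

By Fact 2, the same conclusion follows from $D_m\le\mathrm{poly}(d)\,m^{-1/p}$. The dependence on $d$ in Theorem 9 is also best possible.

**Fact 14.** If $f$ is nonconstant and always has coresets of size $O(d^A\epsilon^{-p})$, then $A\ge1-p/2$.

*Proof.* By Theorem 13, $f$ is analytic on $(-1,1)$, so $f'(a)\ne0$ at some point $a$. Take the $d$ points $x_i=(\sqrt{|a|},\sqrt{1-|a|}\,e_i)\in B^{d+1}$, where the $e_i$ are the standard basis vectors. Suppose a coreset omits a set $S$ of at least $d/2$ points. It takes the same value on the two queries
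$$\Big(\operatorname{sign}(a)\sqrt{|a|},\ \pm\sqrt{(1-|a|)/d}\,\sum_{i\in S}e_i\Big).$$
The true sums differ by $\Omega(\sqrt d)$ for large $d$. Hence more than $d/2$ points are needed at $\epsilon=c/\sqrt d$, which forces $A+p/2\ge1$. ∎

## 5 Logistic Regression and Squared Distances

Inequality (2) bounds $K_p$ from the inside. The next lemma bounds it from the outside and is proved in Appendix A.

**Lemma 15.** For $1<p<2$,
$$h_p(w)\le\max_{0\le u\le1}\frac{|wu^{p-1}+\bar wu|}{1+u^p}.$$

At $w=\mathrm i$, the two bounds read
$$\max_{0<\lambda<\pi/2}\frac{\log(\cos^p\lambda+\sin^p\lambda)}{p\lambda}\ \le\ \kappa_p\ \le\ \max_{0\le u\le1}\frac{u^{p-1}-u}{1+u^p}. \tag{8}$$

**Corollary 16.** Consider the logistic loss $\log(1+e^{\langle x,q\rangle})$ or the sigmoid loss $1/(1+e^{\langle x,q\rangle})$, with $\|x\|\le1$ and $\|q\|\le R$. Let $1\le p<2$.

- If $R<\pi/\kappa_p$, there are coresets of size $O(d^{1-p/2}\epsilon^{-p})$.
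- If $R>\pi/\kappa_p$, no bound of the form (5) holds.

For $R>\pi$, the infimum $p(R)$ of the achievable exponents is the unique solution of $\kappa_p=\pi/R$. It satisfies
$$p\big(\pi(1+\eta)\big)=1+(1+o(1))\frac{\eta}{\log(1/\eta)}\qquad\text{as }\eta\downarrow0,$$
and $2-11.7/R\le p(R)\le2-9.4/R$ for all sufficiently large $R$.

*Proof.* Both functions are analytic outside $\{\mathrm iy:|y|\ge\pi\}$ and are singular at $\pm\mathrm i\pi$. The two bullets follow from Fact 4(a) and Theorems 9 and 13.

For $p=1+\delta$, take $\lambda=\delta$ on the left of (8). Bound the right by $\max_u(u^\delta-u)=(1-\delta)\delta^{\delta/(1-\delta)}$. Together these give
$$\kappa_{1+\delta}=1-\delta\log(1/\delta)+O(\delta).$$

For $p=2-\delta$, take $\lambda=1/2$ and expand both sides to first order in $\delta$. The coefficients are
$$-\cos^2\lambda\log\cos\lambda-\sin^2\lambda\log\sin\lambda>0.269,\qquad\max_u\frac{u\log(1/u)}{1+u^2}<0.332.$$

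By these estimates and Fact 4, $\kappa_p$ decreases continuously and strictly from $1$ to $0$ on $[1,2]$. Inverting the estimates gives the remaining claims. ∎

Evaluating (8) and rounding outward gives the following ranges.

| $p$ | Coreset size below the threshold | Threshold radius $\pi/\kappa_p$ |
|---|---|---|
| $1$ | $O(d^{1/2}\epsilon^{-1})$ | $\pi$ |
| $1.1$ | $O(d^{0.45}\epsilon^{-1.1})$ | between $4.7$ and $4.9$ |
| $1.25$ | $O(d^{3/8}\epsilon^{-5/4})$ | between $7.1$ and $7.7$ |
| $1.5$ | $O(d^{1/4}\epsilon^{-3/2})$ | between $13.8$ and $15.7$ |
| $1.75$ | $O(d^{1/8}\epsilon^{-7/4})$ | between $33.0$ and $39.1$ |

For squared distances, the critical domain is a sector. Let $S_p$ be the closure of $\bigcup_{L>0}L(1-K_p)$. For example, $S_1$ is the closed right half-plane.

**Corollary 17.** Let $1\le p<2$, let $f:[0,\infty)\to\mathbb R$ be continuous, and consider $f(\|x-q\|^2)$ with $\|x\|,\|q\|\le R$. If $f$ is analytic near $S_p-\eta$ for some $\eta>0$, the bounds of Theorem 9 hold for every $R$, with constants depending on $R$. Conversely, if a bound of the form (5) holds for every $R$, then $f$ extends analytically to the interior of $S_p$.

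*Proof.* We use a shifted version of the lifting of Karnin and Liberty. The vectors
$$\tilde x=\Big(\sqrt2x,\frac{L-\|x\|^2}{\sqrt L},\frac{\|x\|^2}{\sqrt L}\Big),\qquad\tilde q=\Big(\sqrt2q,\frac{L-\|q\|^2}{\sqrt L},-\frac{\|q\|^2}{\sqrt L}\Big)$$
have inner product $L-\|x-q\|^2$ and squared norms at most $L'=L+2R^4/L$. For large $L$, we have $L-L'K_p\subseteq S_p-\eta$. Apply Theorem 9 to $t\mapsto f(L-L't)$.

For the converse, apply (4) with $\rho=1$ and scale by $\sqrt{L/2}$. An inner product $t$ becomes a squared distance $L(1-t)$. Theorem 13 extends $f$ to the interior of $L(1-K_p)$. These sets increase to the interior of $S_p$, and the extensions agree by the identity theorem. ∎

## Appendix A: Proof for Section 5, the Outer Bound

We bound the rate at which the Schatten norm can grow, using a reduction to pairs of singular values. Such two-point reductions were used for diffusion semigroups by Liskevich and Perelmuter (1995) and Kriegler (2011), and for entanglement rates by Childs et al. (2003).

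*Proof of Lemma 15.* Let $c$ be the maximum in the statement. By homogeneity and conjugation,
$$|ws^{p-1}t+\bar wt^{p-1}s|\le c\,(s^p+t^p)\qquad\text{for all }s,t\ge0.$$

Fix $G_{ij}=\langle x_i,q_j\rangle$. Let $X_l$ and $Y_l$ be the real diagonal matrices holding the $l$th coordinates of the $x_i$ and the $q_j$. Then $\sum_lX_l^2\preceq I$ and $\sum_lY_l^2\preceq I$. The matrix $W(\lambda)=e^{\lambda wG}$ satisfies $W'=w\sum_lX_lWY_l$.

At a fixed $\lambda$, take a singular value decomposition $W=\sum_as_au_av_a^*$ and put
$$c_{ab}=\sum_l(u_a^*X_lu_b)(v_b^*Y_lv_a).$$
Then $c_{ba}=\overline{c_{ab}}$. By Cauchy–Schwarz and Parseval,
$$\sum_b|c_{ab}|\le\Big(\sum_l\|X_lu_a\|^2\Big)^{1/2}\Big(\sum_l\|Y_lv_a\|^2\Big)^{1/2}\le1.$$

For $p>1$ the function $\|W\|_p^p$ is differentiable, and
$$\begin{aligned}
\frac1p\frac d{d\lambda}\|W\|_p^p&=\operatorname{Re}\sum_as_a^{p-1}u_a^*W'v_a=\operatorname{Re}\sum_{a,b}w\,s_a^{p-1}s_b\,c_{ab}\\
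&=\frac12\sum_{a,b}\operatorname{Re}\big[c_{ab}\,(ws_a^{p-1}s_b+\bar ws_b^{p-1}s_a)\big]\\
&\le\frac c2\sum_{a,b}|c_{ab}|(s_a^p+s_b^p)\le c\,\|W\|_p^p.
\end{aligned}$$
Since $|W(0)|_p=1$, integration gives $|e^{\lambda wG}|_p\le e^{c\lambda}$. This holds for all $G$ and $\lambda>0$, so $h_p(w)\le c$. ∎
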